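\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Selection of Realizations and Codewords\\ for Timely Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updates with $n$ possible values arrive as a Poisson process at a transmitter without buffering or preemption. Bastopcu, Buyukates and Ulukus found the age-optimal real codeword lengths when only the $k$ most probable values are encoded, and left the optimality of this selection open. We optimize the selection and the code jointly. When each value may be accepted with any fixed probability, we prove that every optimal policy is deterministic and encodes the $k$ most probable values for some $k$. This holds for both real and integer lengths. When exactly $k$ values must be encoded and lengths are real, we show that an optimal set consists of at most three runs in the probability order. This leaves at most $nk$ of the $\binom nk$ candidates. Two runs, and $k$ candidates, suffice if no value arrives faster than once per bit time, while three runs can be necessary otherwise. Finally, finding age-optimal integer lengths is NP-hard even when all values are encoded, but the joint choice of $k$ values and their integer lengths has a fully polynomial-time approximation scheme.
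\end{abstract}

\section{Introduction}
The age of information at a receiver is the time elapsed since the generation of the freshest update it holds \cite{Kaul}. Over a noiseless link of fixed rate, an update is in service for as long as its codeword lasts, so the source code determines the age. The transmitter can also leave some realizations out of the code. This shortens the remaining codewords but lengthens the wait for an update that can be sent.

In this work, we ask which realizations should be encoded, whether they should be accepted at random, and how hard it is to find the best code with integer lengths.

The closest work is that of Bastopcu, Buyukates and Ulukus \cite{BBU20}, who introduced \emph{highest $k$ selective encoding}, in which only the $k$ most probable realizations are sent. They derived its average age and optimal real codeword lengths, and did the same for a variant that accepts the other realizations with a common probability. In both cases the selection is fixed before the lengths are optimized. Their journal paper \cite{BBU21} observes numerically that, for a given $k$, a set mixing the most and the least probable realizations can do better, and leaves the theory of optimal selection as future work. Selective encoding with nonlinear penalties is studied in \cite{Agheli}.

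Mayekar, Parag and Tyagi \cite{MPT} treat a zero-wait model in which a code of random length $L$ has average age $\E[L]+\E[L^2]/(2\E[L])-1/2$. They solve the real relaxation and obtain integer codes within a constant gap of the optimum. For a queueing model, Zhong and Yates \cite{ZY} optimize an approximation of the age with the convex hull algorithm of Larmore \cite{Larmore}.

We work in the model of \cite{BBU20}. First, we give every realization its own acceptance probability and show that highest $k$ selective encoding, with the best $k$, is optimal in this class, for real and for integer lengths (Theorem~\ref{thm:free}). Second, for prescribed $k$ and real lengths, we reduce the selection problem of \cite{BBU21} to at most $nk$ explicit sets (Theorem~\ref{thm:fixed}). The pattern of most and least probable realizations is optimal when no realization has arrival rate above one, but not in general (Theorem~\ref{thm:example}). Third, the integer problems posed and then relaxed in \cite{BBU20} and \cite{MPT} are NP-hard (Theorem~\ref{thm:hard}), and can be approximated within a factor $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$ (Theorem~\ref{thm:fptas}).

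\section{System Model and Problem Formulation}
Updates arrive as a Poisson process of rate $\lambda$. Their values are i.i.d.\ on $\{x_1,\dots,x_n\}$, independent of the arrival times, with $P_X(x_1)\ge\dots\ge P_X(x_n)>0$. Thus $x_i$ arrives at rate $r_i=\lambda P_X(x_i)$. An update that finds the transmitter busy is lost. An update with value $x_i$ that finds it idle is accepted with probability $\alpha_i$, independently of everything else, and then takes $\ell_i$ time units to send. The performance measure is the long term average age $\Delta$.

We describe the selection by the accepted rates $w_i=\alpha_ir_i$, with $w\ne0$. Only indices in the support of $w$ need codewords, and sums run over this support. The lengths are \emph{feasible} if $\sum_i2^{-\ell_i}\le1$. They are either \emph{real}, in which case feasibility makes them nonnegative, or \emph{integer}, by which we mean positive integers. We study
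\begin{align}
&\min_{w,\ell}\ \Delta\quad\text{s.t.}\quad 0\le w_i\le r_i\ \text{for all } i,\quad \ell\text{ feasible},\label{P:free}\\
&\min_{S,\ell}\ \Delta\quad\text{s.t.}\quad |S|=k,\quad w_i=r_i\mathbf 1\{i\in S\},\quad \ell\text{ feasible}.\label{P:fixed}
\end{align}
Both policies of \cite{BBU20} are feasible in (\ref{P:free}). Highest $k$ selective encoding is the choice $S=\{1,\dots,k\}$ in (\ref{P:fixed}).

\section{Average Age Analysis}
Define
\[
R=\sum_iw_i,\qquad A=\sum_iw_i\ell_i,\qquad B=\sum_iw_i\ell_i^2,\qquad p_i=\frac{w_i}{R}.
\]
By thinning, the acceptable updates form a Poisson process of rate $R$ with pmf $p$. For such a stream, \cite[Thm.~1]{BBU20} gives the first equality in
\begin{align}
\Delta(w,\ell)=\frac{\E[L^2]+2\E[L]/R+2/R^2}{2(\E[L]+1/R)}+\E[L]=\frac{1+A}{R}+\frac{B}{2(1+A)},\label{age}
\end{align}
where $\E[L]=A/R$ and $\E[L^2]=B/R$. We use (\ref{age}) for every nonzero $w\ge0$. To a pair $(w,\ell)$ we attach
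\[
m=\frac AR,\qquad y=m+\frac1R,\qquad u=\frac{\E[L^2]}{2y},\qquad \kappa=y-u,\qquad g(s)=\frac{s^2}2+\kappa s-y^2,
\]
so that $\Delta=y+u$. The quadratic $g$ has a unique positive root $\tau$. It is negative on $[0,\tau)$ and positive beyond $\tau$. The first lemma compares two policies and shows that $\tau$ is the length above which accepting more of a realization raises the age.

\begin{lemma}\label{lem:id}
Let primes denote the quantities of a second pair $(w',\ell')$. Then
\begin{align}
(1+A')(\Delta'-\Delta)=\frac{(1+A'-yR')^2}{R'}+\sum_iw_i'g(\ell_i')-\sum_iw_ig(\ell_i).\label{id}
\end{align}
In particular,
\begin{align}
\frac{\partial\Delta}{\partial w_i}=\frac{g(\ell_i)}{1+A},\qquad \frac{\partial\Delta}{\partial \ell_i}=\frac{w_i(\ell_i+\kappa)}{1+A}.\label{grad}
\end{align}
Moreover, $\tau>m$, $\ \tau+\kappa=\tau/2+y^2/\tau$, and $y-\tau<\tau/2$. If all lengths are at most $\tau$, then $y>\tau$.
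\end{lemma}
\begin{Proof}
We have $\sum_iw_ig(\ell_i)=u(1+A)+\kappa A-y(1+A)=-\kappa$. The right side of (\ref{id}) therefore expands to $(1+A')^2/R'+B'/2+(\kappa-2y)(1+A')$. Since $\kappa-2y=-\Delta$, this proves (\ref{id}). Differentiating at $(w,\ell)$ gives (\ref{grad}).

From $u\ge m^2/(2y)$ and $y>m$ we get $g(m)\le(y-m)\left(m^2/(2y)-y\right)<0$, so $\tau>m$. The equation $g(\tau)=0$ gives the formula for $\tau+\kappa$, and can also be written as $y(y-\tau)=\tau(\tau/2-u)$. If $y>\tau$, it yields $y-\tau\le\tau^2/(2y)<\tau/2$. If all lengths are at most $\tau$, then $B\le\tau A$, so $u<\tau/2$ and $y>\tau$.
\end{Proof}

Let $F(w)$ be the minimum of $\Delta(w,\ell)$ over feasible real lengths. It is a symmetric function of the coordinates of $w$. The Kraft equality and the stationarity condition in the next lemma are due to \cite{BBU20}. We rederive them in our notation.

\begin{lemma}\label{lem:real}
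The minimum $F(w)$ is attained, and $F$ is continuous on the nonzero vectors $w\ge0$. Optimal real lengths satisfy $\sum_i2^{-\ell_i}=1$ and
\begin{align}
p_i(\ell_i+\kappa)=\mu2^{-\ell_i},\qquad\text{where }\mu=m+\kappa>0.\label{kkt}
\end{align}
Consequently, $w_i\ge w_j>0$ implies $\ell_i\le\ell_j$.
\end{lemma}
\begin{Proof}
The feasible set is closed and $\Delta\ge m$, so a minimizer exists. By (\ref{grad}) and the KKT conditions, $p_i(\ell_i+\kappa)=\mu2^{-\ell_i}$ for a multiplier $\mu\ge0$. If $\mu=0$, all lengths equal $m=-\kappa$. Then $u=m^2/(2y)<y$, so $\kappa>0$ and $m<0$, which is impossible. Hence $\mu>0$ and the Kraft constraint is tight. Summing over $i$ gives $\mu=m+\kappa$. The ordering follows because $2^{-s}/(s+\kappa)$ decreases for $s>-\kappa$.

For upper semicontinuity at $w$, lengthen the optimal codewords slightly and give the indices outside the support large finite lengths. For lower semicontinuity, take rate vectors tending to $w$, with their optimal lengths and bounded ages. Then $A$ and $B$ are bounded, and the lengths on the support of $w$ converge along a subsequence to feasible lengths. The other indices contribute $o(1)$ to $A$, by the Cauchy--Schwarz inequality, and a nonnegative amount to $B$. So the lower limit of the ages is at least $F(w)$.
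\end{Proof}

\begin{lemma}\label{lem:int}
Optimal integer lengths exist for every $w\neq0$ and are at most $n$. If the support has at least two elements, they satisfy $\sum_i2^{-\ell_i}=1$.
\end{lemma}
\begin{Proof}
Suppose the Kraft sum is below one and a longest codeword has length $\ell_i=d\ge2$. The slack is at least $2^{-d}$, so this codeword can be shortened by one bit. Since $y\ge1$ and $u\le d/2$, the right side of (\ref{id}) for this change is
\[
\frac{w_i^2}{R}-w_i\left(d-\frac12+\kappa\right)\le w_i\left(1-\frac{d+1}2\right)<0.
\]
Repeating this step ends at a single codeword of length one or at a code with Kraft sum one. The latter is a full binary tree, and a full binary tree of depth $d$ has at least $d+1$ leaves. Only finitely many codes remain.
\end{Proof}

\section{Optimal Selection under Randomized Selective Encoding}
For a fixed code, the age can have an interior minimum as a function of one rate. The next lemma shows that, once the real lengths adapt to the rates, such a minimum can occur only at the second largest rate.

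\begin{lemma}\label{lem:key}
Suppose $w_i>0$ is a local minimizer of $F$ as a function of its $i$th coordinate alone, and let $\ell$ be optimal real lengths for $w$. Then $y<\tau$. Moreover, exactly one index $a\ne i$ has $w_a\ge w_i$, and $w_a>1$.
\end{lemma}
\begin{Proof}
No small change of $w_i$, combined with any feasible lengths, lowers the age. By (\ref{grad}), $\ell_i=\tau>m$. Let $a$ be an index of largest rate. Then $\ell_a\le m<\ell_i$, so $a\ne i$. Put
\[
c=\ln2,\quad z_j=2^{-\ell_j},\quad z=z_i<\frac12,\quad G=\tau+\kappa=\frac\tau2+\frac{y^2}{\tau},\quad \rho=\frac{\tau-y}{G},\quad \nu=\frac\mu G.
\]
By (\ref{kkt}), $p_i=\nu z$. Since $\nu=1-(\tau-m)/G$, we have $0<\nu<1$ and $\nu<1-\rho$.

\emph{Step 1: a second-order condition.} Take any vector $\delta$ with $\delta_i=-1$ and $\sum_jz_j\delta_j=0$, and any real $X$. Keep the other rates fixed and set
\[
w_i(s)=w_i+\frac{sRX}{G},\qquad \ell_j(s)=\ell_j+s\delta_j+\log_2\sum_hz_h2^{-s\delta_h}.
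\]
These lengths have Kraft sum one. Their first and second derivatives at $s=0$ are $\delta_j$ and $c\sum_hz_h\delta_h^2$. Along this curve, the right side of (\ref{id}) is nonnegative near $s=0$ and vanishes at $s=0$. Its second derivative there, divided by $R$, is
\[
2(\rho X+\bar\delta)^2-2X+V,\qquad\text{where}\quad \bar\delta=\sum_jp_j\delta_j,\quad V=\sum_jp_j\delta_j^2+c\mu\sum_jz_j\delta_j^2.
\]
This must be nonnegative for every $X$. Hence $\rho\ne0$, and minimizing over $X$ gives
\begin{align}
\Psi:=4\rho\bar\delta+2\rho^2V\ge1.\label{second}
\end{align}
In Steps 2--4 we take $\delta_j=\omega$ for all $j\ne i$, where $\omega=z/(1-z)=1/(2^\tau-1)<1$. Using $z(1+\omega)=\omega$, we obtain $\bar\delta=\omega(1-\nu)$ and $V=\omega^2+\nu\omega(1-\omega+cG)$. Therefore
\begin{align}
\Psi=4\rho\omega+2(\rho\omega)^2+2\rho\nu\omega\left[\rho(1-\omega)+c(\tau-y)-2\right].\label{psi}
\end{align}

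\emph{Step 2: $y<\tau$.} Suppose $\rho<0$. Then $G>3\tau/2$, and $|\rho|G=y-\tau<\tau/2$ by Lemma~\ref{lem:id}. Thus $\rho^2<1/9$ and $\rho^2G/\tau<1/6$. Since $c\tau\omega\le1$, we have $V\le1+G/\tau$. As $\bar\delta>0$, it follows that $\Psi<2(1/9+1/6)<1$, contrary to (\ref{second}). So $y<\tau$ and $0<\rho<1-\nu$. In particular,
\begin{align}
\rho\nu\le\frac14,\qquad \rho^2\nu\le\frac4{27},\label{rhonu}
\end{align}
and the bracket in (\ref{psi}) is at most $c(\tau-y)-1-\omega$.

\emph{Step 3: $z>1/6$.} Otherwise $\omega\le6z/5\le1/5$, and
\[
\Psi\le\frac45+\frac2{25}+\frac35z\left(\ln\frac1z-1\right)\le0.88+\frac35e^{-2}<1.
\]
Hence $\omega>1/5$ and $\tau<\log_26<2.6$.

\emph{Step 4: $y<1$.} Suppose $y\ge1$. Then $c(\tau-y)<\ln3<1+\omega$, so the bracket in (\ref{psi}) is negative. Also $1<\tau<2.6$ and
\[
\rho\omega\le\frac{\tau-1}{\phi(\tau)},\qquad\text{where }\phi(s)=\left(\frac s2+\frac1s\right)(2^s-1).
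\]
The power series of $\phi$ has nonnegative coefficients, so $\phi$ is convex for $s>0$. We have $\phi(1.9)>4.03$ and $4.42<\phi'(1.9)<4.43$. The tangent at $1.9$ thus gives, for $1\le s\le2.6$,
\[
\phi(s)-4.45(s-1)>0.025-0.03\max\{s-1.9,0\}>0.
\]
So $\rho\omega<1/4.45<1/(2+\sqrt6)$. The last number is the positive root of $4x+2x^2=1$, so again $\Psi<1$.

We conclude that $y<1$. Therefore $\ell_a<1$ and $R>1$. Since $m$ is at least the entropy of $p$, we have $m\ge\log_2(R/w_a)$. If $w_a\le1$, this would give $y\ge\ln R+1/R\ge1$. Hence $w_a>1$.

\emph{Step 5: no further index has rate at least $w_i$.} Suppose $b\notin\{a,i\}$ has $w_b\ge w_i$. Then $z_b\ge z>1/6$ and $z_a>1/2$, so $z<1/4$ and $z_b<1/3$. Put $G_b=\ell_b+\kappa$. Since $\ell_a+\kappa>0$,
\[
G_b>\ell_b-\ell_a>\log_23-1>0.58,\qquad 0\le G-G_b=\log_2(z_b/z)<1.
\]
So $1\le G/G_b<2.73$. From $2<\tau<2.6$ and $y<1$ we get $G<1.8$. Now take $\delta_b=z/z_b\le1$ and $\delta_j=0$ for $j\notin\{i,b\}$. By (\ref{kkt}),
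\[
\bar\delta=\nu z\left(\frac G{G_b}-1\right)<1.73\,\nu z,\qquad V\le\nu z\left(1+\frac G{G_b}+2cG\right)<6.23\,\nu z.
\]
With (\ref{rhonu}), this gives $\Psi<z\left(1.73+\frac8{27}\cdot6.23\right)<3.6z<1$, contrary to (\ref{second}).
\end{Proof}

We can now characterize the solutions of (\ref{P:free}).

\begin{theorem}\label{thm:free}
For every pmf and every $\lambda>0$, with either real or integer lengths, the minimum in (\ref{P:free}) is attained. Every minimizer has $\alpha_i\in\{0,1\}$ for all $i$ and, up to the order of equally probable realizations, is a highest $k$ selective encoding policy for some $k$.
\end{theorem}
\begin{Proof}
Since $\Delta\ge1/R$, we may restrict $w$ to a compact set away from zero. For real lengths, existence follows from Lemma~\ref{lem:real}. For integer lengths, Lemma~\ref{lem:int} leaves finitely many codes, and the age of each is continuous in the rates of its realizations.

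Suppose a minimizer has $0<w_i<r_i$. Every positive rate may be lowered, and $w_i$ may also be raised. By (\ref{grad}), all lengths are at most $\tau$, and $\ell_i=\tau$. Lemma~\ref{lem:id} gives $y>\tau$. For real lengths, this contradicts Lemma~\ref{lem:key}.

For integer lengths, $\ell_i=\tau>m\ge1$, so $\tau\ge2$ and there are at least two codewords. By Lemma~\ref{lem:int}, the code is a full tree of depth $\tau$. It has at least $\tau+1$ leaves, at least two of them at depth $\tau$. Let $a$ have the smallest rate at that depth, and let $b$ be another index at that depth. Note that $\kappa=y^2/\tau-\tau/2>\tau/2$.

We claim that $w_a$ is the smallest positive rate. If $0<w_j<w_a$, then $\ell_j<\tau$. Exchanging the codewords of $j$ and $a$ lowers $A$ by $d=(w_a-w_j)(\tau-\ell_j)$, where $0<d<R\tau$. The right side of (\ref{id}) is then
\[
\frac{d^2}R-d\left(\frac{\tau+\ell_j}2+\kappa\right)<0,
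\]
contrary to optimality. This proves the claim, and so $R-w_a\ge\max\{\tau w_a,w_b\}$.

Now discard $x_a$ and shorten the codeword of $x_b$ by one bit. The Kraft sum is unchanged. The right side of (\ref{id}) is
\[
\frac{\left(w_a(y-\tau)-w_b\right)^2}{R-w_a}-w_b\left(\tau+\kappa-\frac12\right).
\]
Since $0<y-\tau<\tau/2$, the first term is at most $\max\{w_a\tau/4,w_b\}\le w_b\tau/2$. The subtracted term exceeds $w_b\tau$. The age decreases, which is a contradiction.

Thus every minimizer is deterministic in both cases. Suppose one selects $x_j$ but not $x_i$, where $r_i>r_j$. Discard $x_j$, give its codeword to $x_i$, and accept $x_i$ with probability $r_j/r_i$. The age is unchanged, so we obtain a minimizer that is not deterministic. This is impossible.
\end{Proof}

With real lengths, (\ref{P:free}) is therefore solved by computing the code of \cite{BBU20} for $k=1,\dots,n$ and keeping the best. The randomized policy of \cite{BBU20}, with $k<n$ and $0<\alpha<1$, always has a strictly larger age than this optimum.

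\section{Optimal Selection of $k$ Realizations}
When $k$ is prescribed, the transmitter may have to encode more realizations than it would like. It can then be better to include very rare ones, which seldom occupy the channel. The next theorem shows which sets need to be considered. A \emph{run} of $S$ is a maximal set of consecutive indices in $S$.

\begin{theorem}\label{thm:fixed}
With real lengths, for every pmf, $\lambda>0$ and $1\le k\le n$, problem (\ref{P:fixed}) has an optimal set of the form
\begin{align}
S=\{1\}\cup I\cup J,\label{three}
\end{align}
where $I$ and $J$ are disjoint, possibly empty intervals of $\{2,\dots,n\}$, and $J$ ends at $n$ if it is nonempty. If $\lambda P_X(x_1)\le1$, there is an optimal set of the form
\begin{align}
S_j=\{1,\dots,j\}\cup\{n-k+j+1,\dots,n\}\label{two}
\end{align}
with $1\le j\le k$, consisting of the $j$ most probable and the $k-j$ least probable realizations.
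\end{theorem}
\begin{Proof}
There are finitely many sets and $F$ is continuous. By lowering the rates slightly and passing to a limit, we may assume $r_1>\dots>r_n$. Let $S$ be optimal. For $i\in S$, let $f_i(s)$ be the value of $F$ when $r_i$ is replaced by $s$ and the other selected rates are kept. By symmetry, for $a\notin S$, the number $f_i(r_a)$ is the minimum age after $i$ is replaced by $a$.

First, $1\in S$. Otherwise let $i=\min S>1$. For $s\ge r_i$, the rate $s$ is the largest one, so its optimal length satisfies $\ell_i\le m<\tau$. By (\ref{grad}), a slight increase of $s$ lowers $f_i(s)$. The minimum of $f_i$ on $[r_i,r_1]$ is thus attained only at $r_1$, which contradicts the optimality of $S$.

Next, suppose $\{a+1,\dots,b-1\}$ is a run containing neither $1$ nor $n$, and take $i$ in it. As $a,b\notin S$, optimality gives $f_i(r_i)\le\min\{f_i(r_a),f_i(r_b)\}$. So $f_i$ attains its minimum on $[r_b,r_a]$ at an interior point $s$. By Lemma~\ref{lem:key}, exactly one other selected rate is at least $s$, and it exceeds one. Every selected index below $a$ has rate above $s$. Hence $S\cap\{1,\dots,a\}=\{1\}$ and $r_1>1$.

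There is therefore at most one such run, and only the index $1$ can precede it. This gives (\ref{three}). If $r_1\le1$, there is no such run, which gives (\ref{two}).
\end{Proof}

A set of size $k$ of the form (\ref{three}) is determined by the size and the first element of $I$. So (\ref{P:fixed}) reduces to at most $nk$ instances of the code design problem solved in \cite{BBU20}, and to $k$ instances if $\lambda P_X(x_1)\le1$. This condition holds in all the numerical settings of \cite{BBU20}, where $\lambda\le10$ and $P_X(x_1)<1/15$.

\section{Optimal Codeword Design with Integer Lengths}
In this section the input numbers are rational and written in binary. We first encode all realizations. It is convenient to let $w$ be any vector proportional to the pmf. With $t=R/\lambda$, (\ref{age}) becomes
\begin{align}
\Delta=\frac{t+A}R+\frac B{2(t+A)}.\label{aget}
\end{align}
We also allow $t=0$, written $\lambda=\infty$. Then $\Delta-1/2$ is the average age of \cite[Thm.~II.2]{MPT}. Identity (\ref{id}) and Lemma~\ref{lem:int} hold, with the same proofs, when $1+A$ is replaced by $t+A$.

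\begin{theorem}\label{thm:hard}
Given a pmf, a finite rate $\lambda$ and a number $\theta$, it is NP-complete to decide whether some feasible integer lengths for all $n$ realizations achieve $\Delta\le\theta$. The same holds for $\lambda=\infty$.
\end{theorem}
\begin{Proof}
Lemma~\ref{lem:int} gives membership in NP. We reduce from the NP-complete subset sum problem \cite{Karp}: given positive integers $s_1,\dots,s_N$ with sum $\sigma$, and an integer $0\le T\le\sigma$, decide whether $\sum_j\xi_js_j=T$ for some $\xi\in\{0,1\}^N$. Use $t=1/20$ for finite $\lambda$ and $t=0$ otherwise. Put
\[
M=N+30,\quad D_j=2Mj+1,\quad D=D_N+2\le2M^2,\quad \eta=\frac{2^{-D}}{D^3},\quad \zeta=\frac{\eta^2}{64D^3\sigma}.
\]

\emph{Blocks.} A realization of \emph{class} $d$ has base weight $2^{-d}/d$ and two \emph{allowed} lengths, $d-1$ and $d$. Block $j$ consists of the three classes below. Actual weights are obtained by spreading the listed extra weight evenly over the class. Each block has two distinguished states.
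\[
\begin{array}{l|ccc}
\text{class}&D_j&D_j+1&D_j+2\\\hline
\text{number of realizations}&D_j&4(D_j+1)&4(D_j+2)\\
\text{total base weight}&2^{-D_j}&2\cdot2^{-D_j}&2^{-D_j}\\
\text{total extra weight}&(D_j+1)\zeta s_j&D_j\zeta s_j&0\\
\text{length in state }0&D_j-1&D_j+1&D_j+1\\
\text{length in state }1&D_j&D_j&D_j+2
\end{array}
\]
The extra weights of all blocks add up to $\Pi\le2D\zeta\sigma=\eta^2/(32D^2)$. Let
\[
C=\frac{A+B}2=\sum_iw_i\frac{\ell_i(\ell_i+1)}2.
\]
Both states of block $j$ have Kraft sum $K_j=6(D_j+1)2^{-D_j}$. Passing from state $0$ to state $1$ leaves $C$ unchanged and raises $A$ by $\zeta s_j$.

\emph{Fillers.} Write $1-\sum_jK_j$ as a finite sum of distinct powers $2^{-d}$. All exponents satisfy $d\le D$, and $d=1,\dots,50$ all occur because $0<\sum_jK_j<2^{-50}$. For each $d$ that occurs, add one realization whose only allowed length is $d$. For $d\ge2$ its weight is $2^{-d}/(d+1)$. The weight $v$ of the filler with $d=1$ is chosen below. For fillers, base and actual weights agree. Let $\ell^0$ put all blocks in state $0$ and all fillers at their allowed lengths. Its Kraft sum is one.

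With sums over all realizations except the first filler, define
\[
R_0=\sum w_i,\qquad a_1=\sum w_i(\ell_i^0-1)+\zeta T,\qquad a_2=\sum w_i(\ell^0_i-1)(\ell^0_i-2)-4\zeta T.
\]
Up to an error below $10^{-6}$, these equal the corresponding series over fillers at every $d\ge2$, namely
\[
2\ln2-\tfrac54=0.1362\ldots,\qquad 3-4\ln2=0.2274\ldots,\qquad 12\ln2-8=0.3177\ldots.
\]
Set $R=2(a_1+t)^2/(a_2-3t)$ and $v=R-R_0$. For both values of $t$ we have $0.32<R<1$ and $v>1/6$. The total weight is $R$.

\emph{The threshold.} Let $A^*=A(\ell^0)+\zeta T=R+a_1$ and $C^*=C(\ell^0)=R+2a_1+a_2/2$. The choice of $R$ gives $C^*+t/2=(t+A^*)^2/R$. Our instance has pmf $w/R$, rate $\lambda=R/t$ and threshold
\[
\theta=\frac{2(t+A^*)}R-\frac12.
\]
It has $O(N^3)$ realizations and is computable in polynomial time. Expanding (\ref{aget}) shows that every code satisfies
\begin{align}
(t+A)(\Delta-\theta)=\frac{(A-A^*)^2}R+C-C^*.\label{red}
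\end{align}
If the blocks are in states $\xi_1,\dots,\xi_N$ and the fillers have their allowed lengths, the code is feasible and the right side equals $\zeta^2(\sum_j\xi_js_j-T)^2/R$. It remains to prove that every feasible code $\ell$ with $\Delta\le\theta$ has this form.

\emph{The lengths are allowed and the Kraft sum is one.} Let a superscript $\circ$ indicate base weights, and put $h_i(q)=w_i^\circ q(q+1)/2+2^{-q}$. The increments $h_i(q)-h_i(q-1)=qw_i^\circ-2^{-q}$ grow by more than $w_i^\circ$ at each step. For class $d$, the increment vanishes at $q=d$. For a filler with $d\ge2$, it is $-2^{-d}/(d+1)$ at $q=d$ and $2^{-d-1}$ at $q=d+1$. For the first filler, it exceeds $1/12$ at $q=2$. So the allowed lengths minimize $h_i$ over the positive integers, and any other length costs at least $\eta$ more. Since $C(\ell)\ge C^\circ(\ell)$ and $C^*\le C^\circ(\ell^0)+\Pi D^2$,
\begin{align}
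C-C^*\ge\sum_i\left[h_i(\ell_i)-h_i(\ell_i^0)\right]+\Big(1-\sum_i2^{-\ell_i}\Big)-\frac{\eta^2}{32}.\label{gap}
\end{align}
By (\ref{red}), $C\le C^*$. Hence all lengths are allowed. The Kraft slack is then a multiple of $2^{-D}$, so it is zero.

\emph{Each block is in one of its states.} Let $e_d$ be the number of realizations of class $d$ with length $d$ under $\ell$, minus that number under $\ell^0$. With sums over the three classes of block $j$, put
\[
U_j=\sum_de_d2^{-d},\qquad W_j=\sum_d\frac{e_d2^{-d}}d.
\]
Then $\sum_jU_j=0$ and $\sum_jW_j=A^\circ(\ell)-A^\circ(\ell^0)$. Each of $|U_j|$ and $|W_j|$ is at most $12D2^{-D_j}$, and is either zero or at least $2^{-D_j-2}/D^3\ge\eta$. In either sum, the terms after the $j$th add up to at most $24D2^{-D_j-2M}$ in absolute value. This is at most half of $2^{-D_j-2}/D^3$, because $192D^4\le3072M^8\le4^M$ for $M\ge31$.

By considering the first nonzero term, we see that all $U_j$ vanish. Likewise, if some $W_j\ne0$, then
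\[
|A-A^*|\ge\frac\eta2-\Pi-\zeta T\ge\frac\eta4.
\]
By (\ref{gap}) and $R<1$, the right side of (\ref{red}) would be at least $\eta^2/16-\eta^2/32>0$. So all $W_j$ vanish too.

Solving $U_j=W_j=0$ gives
\[
(e_{D_j},e_{D_j+1},e_{D_j+2})=\xi_j\left(D_j,\,-4(D_j+1),\,4(D_j+2)\right)
\]
for some real $\xi_j$. The odd number $D_j$ is coprime to $4(D_j+1)$, so $\xi_j$ is an integer. Since $0\le e_{D_j}\le D_j$, we have $\xi_j\in\{0,1\}$, and block $j$ is in state $\xi_j$.
\end{Proof}

The reduction uses exponentially small differences in age. For a given relative accuracy, the standard rounding method for knapsack problems \cite{IK} applies.

\begin{theorem}\label{thm:fptas}
With integer lengths, problems (\ref{P:free}) and (\ref{P:fixed}) can be solved within a factor $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$, for $0<\epsilon\le1$. The same holds for the design of a code for a prescribed set $S$, including when $\lambda=\infty$.
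\end{theorem}
\begin{Proof}
By Theorem~\ref{thm:free}, (\ref{P:free}) reduces to $n$ instances of (\ref{P:fixed}). By Lemma~\ref{lem:int}, lengths in $\{1,\dots,n\}$ suffice. Try each index $i_0$ as the smallest element of $S$. Put $\beta=\epsilon/4$, and round each $r_i$ with $i\ge i_0$ down to a multiple of $\beta r_{i_0}/n^3$.

For every such set and code, each of $R$, $A$ and $B$ is at least $r_{i_0}$ and decreases by at most $\beta r_{i_0}$. Rounding therefore changes the age by a factor between $1-\beta$ and $(1-\beta)^{-1}$. In rounding units, the three sums are integers not exceeding $n^6/\beta$.

Process the indices $i_0,\dots,n$ in order. Assign a length to $i_0$, and either skip or assign a length to each later index. For each value of the number of selected indices and of the three rounded sums, keep a partial assignment with the smallest exact Kraft sum. This dynamic program has polynomial size. Among its final entries with $k$ indices and Kraft sum at most one, choose one of least rounded age. The best result over $i_0$ has true age within $(1-\beta)^{-2}\le1+\epsilon$ of the optimum.

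For a prescribed set, the skipping decisions are fixed. For $\lambda=\infty$, use the probabilities as weights in (\ref{aget}).
\end{Proof}

For $\lambda=\infty$ and $n\ge2$, a fixed-length code has $\Delta=\frac32\lceil\log_2n\rceil$. Theorem~\ref{thm:fptas} thus replaces the constant gap of \cite{MPT} by any additive gap $\epsilon$, in time polynomial in the input size and $1/\epsilon$.

\section{An Example with Three Runs}
We return to real lengths and show that the interval $I$ in Theorem~\ref{thm:fixed} may have to form a separate run. Let $\gamma=\log_2(3/2)=0.58496\ldots$ and $b=3\gamma^2$. The example rests on the inequalities
\[
1/\sqrt3<\gamma<2-\sqrt2.
\]
For $0<q<1$, take the pmf proportional to $(1,1,q)$ followed by $N$ \emph{tail} entries, each equal to $b/(N(\log_2N)^2)$. Thus $n=N+3$. Let $k=N+1$ and $\lambda=N$.

\begin{theorem}\label{thm:example}
For every sufficiently small $q>0$ and all sufficiently large $N$, none of the sets $S_0,\dots,S_k$ defined by (\ref{two}) is optimal in (\ref{P:fixed}) with real lengths.
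\end{theorem}
\begin{Proof}
Consider $S=\{1\}\cup\{3\}\cup\{5,\dots,n\}$. For $\epsilon>0$, give $x_1$ and $x_3$ the lengths $\gamma+\epsilon$ and $1+\gamma+\epsilon$, and give each selected tail entry the length $\log_2N-\log_2(1-2^{-\epsilon})$. This code is feasible. As $N\to\infty$ and then $\epsilon\to0$, its age tends to
\[
\Gamma(q)=\frac{\gamma+q(1+\gamma)}{1+q}+\frac{4\gamma^2+q(1+\gamma)^2}{2\left(\gamma+q(1+\gamma)\right)}.
\]
We have $\Gamma(0)=3\gamma$ and $\Gamma'(0)=(1-3\gamma^2)/(2\gamma)<0$. So $\Gamma(q)<3\gamma$ for small $q>0$.

The set $S_j$ omits the indices $j+1$ and $j+2$. The set $S_0$ is strictly improved by replacing $x_3$ with $x_1$, as in the proof of Theorem~\ref{thm:fixed}. Every other $S_j$ meets $\{1,2,3\}$ in $\{1\}$, $\{1,2\}$ or $\{1,2,3\}$. Call this part the \emph{head}, and let $h\in\{1,2,2+q\}$ be its unnormalized weight.

Take a sequence of such sets and codes with $N\to\infty$, fixed $h$ and bounded ages. Then $y$ and $\E[L^2]$ are bounded, and $1/R\to0$. The tail has probability $(1+o(1))b/(h(\log_2N)^2)$ under $p$. By the Cauchy--Schwarz inequality, it contributes $o(1)$ to $\E[L]$. Its conditional mean length is at least $\log_2(N-2)$, so it contributes at least $b/h-o(1)$ to $\E[L^2]$. The conditional mean length of the head is $y+o(1)$. Hence $\E[L^2]\ge y^2+b/h-o(1)$, and
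\[
\Delta\ge\frac{3y}2+\frac{b/h-o(1)}{2y}.
\]
For $h=1$, this is at least $\sqrt{3b}-o(1)=3\gamma-o(1)$. For $h\ge2$, the head has conditional entropy at least one bit, so $y\ge1-o(1)$ and $\Delta\ge3/2+b/(4+2q)-o(1)$. Since $\gamma<2-\sqrt2$, we have $3/2+b/4>3\gamma$. For small $q$, the lower limit of the age is therefore at least $3\gamma>\Gamma(q)$ in every case.
\end{Proof}

\section{Conclusions}
Among policies with fixed acceptance probabilities, highest $k$ selective encoding with the best $k$ minimizes the average age, for real and for integer lengths. For prescribed $k$ and real lengths, an optimal selection has at most three runs, and this number cannot be lowered in general. Exact integer code design for a prescribed set is NP-hard, but it has a fully polynomial-time approximation scheme, even jointly with the selection. We have not determined the structure of the optimal set for prescribed $k$ and integer lengths, and we have not considered policies whose decisions depend on the current age.

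\end{document}
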